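# The Averaging Matrices for Which the Proximal Point Algorithm Converges Weakly for All Step Sizes Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

Let $T$ be a maximal monotone operator with a zero in an infinite-dimensional real Hilbert space. We study algorithms that apply the resolvent $J_{r_n}$, with summable errors, to a prescribed convex combination $x_n$ of the starting point and the earlier outputs. We determine exactly the matrices of weights for which $\{x_n\}$ converges weakly to a zero for every $T$ and all step sizes with $\inf r_n>0$. The same matrices are obtained if only $r_n\to\infty$ is allowed. The condition is strictly stronger than convergence in all finite-dimensional spaces and for all linear operators, and such a gap also occurs with constant step sizes. For the Hausdorff means of a probability measure $\mu\ne\delta_1$ on $(0,1]$, the condition says that $\mu$ is absolutely continuous or $\int|\log t|\,d\mu=\infty$.

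*Key Words:* maximal monotone operator; proximal point algorithm; mean value iteration; weak convergence; thin set; Hausdorff mean.

## 1. INTRODUCTION

Let $T$ be a maximal monotone operator on a real Hilbert space $H$, with resolvents $J_r=(I+rT)^{-1}$, and suppose that $T^{-1}0\neq\emptyset$. Rockafellar [21] proved that the sequence $x_{n+1}=J_{r_n}x_n$ converges weakly to a zero of $T$ if $\inf r_n>0$. Güler [14] showed that the convergence need not be strong. Following Halpern [15] and Mann [18], Kamimura and Takahashi [17] introduced the schemes

$$x_{n+1}=\alpha_nx+(1-\alpha_n)y_n \tag{1.1}$$

and

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n, \tag{1.2}$$

where $x$ is the starting point and $y_n$ approximates $J_{r_n}x_n$ with summable errors. For every sequence $r_n\to\infty$, they proved that (1.1) converges strongly if $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and that (1.2) converges weakly if $\sup\alpha_n<1$. On (1.1), see also Xu [23], and Wang and Cui [22] for step sizes bounded away from zero.

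Both schemes are instances of Mann's mean value process. Call $A=(a_{nk})_{0\le k<n}$ an *averaging matrix* if $a_{nk}\ge0$ and $\sum_{k<n}a_{nk}=1$, and consider

$$y_0=x,\qquad x_n=\sum_{k<n}a_{nk}y_k,\qquad \|y_n-J_{r_n}x_n\|\le\delta_n,\qquad n=1,2,\dots, \tag{1.3}$$

where always $\sum\delta_n<\infty$. Matrices arising from (1.2) were treated by Dotson [8], Groetsch [13] and Reich [20]. Combettes and Pennanen [6] obtained weak convergence theorems for *concentrating* matrices, for which every nonnegative solution of $\xi_n\le\sum_ka_{nk}\xi_k+\delta_n$ converges. See Combettes and Glaudin [5] for extensions, and Epperlein and Wirth [9] for linear maps. The concentrating condition is not necessary: it already excludes the arithmetic means. To our knowledge, no necessary and sufficient condition for weak convergence has been published. The counterexamples of [1, 3, 11, 14, 16] concern strong convergence.

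In this paper we find such a condition. Consider the Markov chain that jumps from $n$ to $k<n$ with probability $a_{nk}$ and stops at $0$. Let $\varphi_B(n)$ be the probability that the chain started at $n$ visits $B\subset\mathbb N=\{0,1,\dots\}$, the starting state included. Put $u_{nk}=\varphi_{\{k\}}(n)$ and $a_n(B)=\sum_{k\in B,\,k<n}a_{nk}$. We call $A$ *admissible* if, for each $k$,

$$\lim_{n\to\infty}a_{nk}=0\qquad\text{and}\qquad u_k=\lim_{n\to\infty}u_{nk}\ \text{ exists}.$$

Then $\operatorname{cap}F=\lim_n\varphi_F(n)$ exists for finite $F$; see Section 2. For infinite sets, define the capacity as the supremum over finite subsets. A set $B$ is *thin* if $\operatorname{cap}(B\cap(N,\infty))\to0$ as $N\to\infty$. An admissible matrix is

- of *Halpern type* if $\mathbb N$ is thin;
- of *Mann type* if $a_n(B)\to0$ for every thin set $B$.

The two types exclude each other, since $a_n(\mathbb N)=1$.

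Our main result is Theorem 10. *In infinite dimensions, (1.3) converges weakly to a zero for all $T$ with a zero, all starting points, all summable errors and all step sizes bounded away from zero, if and only if $A$ is of Halpern type or of Mann type.* It rests on a description of the exceptional indices. For an admissible matrix not of Halpern type, the iterates converge weakly outside a thin set (Theorem 5). Conversely, every infinite thin set is exceptional for some smooth convex minimization problem with $r_n\to\infty$ (Theorem 9).

If $H$ is finite-dimensional or $T$ is linear, admissibility alone suffices (Theorem 6). Thus these problems do not decide weak convergence. For example, the proximal point algorithm and the arithmetic means are both of Mann type. Their midpoint

$$x_n=\frac12\,y_{n-1}+\frac12\cdot\frac{y_0+\dots+y_{n-1}}n \tag{1.4}$$

converges in every $\mathbb R^d$ when $\inf r_n>0$, but fails to converge weakly for some convex function on $\ell^2$ and some $r_n\to\infty$. In Section 7 we evaluate the condition for Hausdorff means and construct another matrix that fails with $r_n\equiv1$.

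The characterization concerns nonnegative weights and whole classes of step sizes. The steps in Theorem 9 need not be monotone, and we give no criterion for one prescribed sequence $\{r_n\}$.

Convergence outside thin sets is modelled on fine limits in potential theory; see Doob [7]. Section 5 builds on the classical device of turning slowly through infinitely many orthogonal directions [1, 11, 16]. Borodin and Kopecká [4] used cones to obtain weak divergence in a different problem, that of remote projections.

## 2. PRELIMINARIES

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. Intervals of indices consist of integers. Throughout, $T$ is maximal monotone, $C=T^{-1}0$ is nonempty, and $P$ is the metric projection onto $C$.

We use the following facts from [2]. Each $J_r$ is nonexpansive with fixed point set $C$, and

$$\|J_ry-c\|^2+\|y-J_ry\|^2\le\|y-c\|^2,\qquad c\in C. \tag{2.1}$$

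Moreover, $(y-J_ry)/r\in TJ_ry$, and $\|y-J_1y\|\le\|g\|$ for $g\in Ty$. If $g_n\in Tz_n$, $z_n\rightharpoonup z$ and $g_n\to0$, then $z\in C$.

For a sequence $\xi$ of numbers or vectors, put $(A\xi)_n=\sum_{k<n}a_{nk}\xi_k$. Note that $\varphi_B=1$ on $B$, while $\varphi_B(n)=(A\varphi_B)_n$ for $n\geq1$ outside $B$.

For $k\le N<n$, let $q^N_{nk}$ be the probability that the chain started at $n$ enters $[0,N]$ at $k$. Then

$$q^N_{nk}=\sum_{N<j\le n}u_{nj}a_{jk}=u_{nk}-\sum_{k<j\le N}u_{nj}a_{jk},\qquad \sum_{k\le N}q^N_{nk}=1.$$

If $\xi_j\le(A\xi)_j+\eta_j$ for all $j>N$, induction on $n$ gives

$$\xi_n\le\sum_{k\le N}q^N_{nk}\xi_k+\sum_{N<j\le n}u_{nj}\eta_j,\qquad n>N. \tag{2.2}$$

The same holds with equalities, also for vectors.

Let $A$ be admissible. Then $q_k^N=\lim_nq^N_{nk}$ exists, and we put $E_N\xi=\sum_{k\le N}q^N_k\xi_k$. By (2.2),

$$\xi_n=(A\xi)_n\text{ for all }n>N\quad\Longrightarrow\quad\xi_n\to E_N\xi. \tag{2.3}$$

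Conversely, convergence of all such real sequences implies the existence of the $u_k$.

In particular, $\operatorname{cap}F=E_N\varphi_F$ for $F\subset[0,N]$. The capacity is monotone and countably subadditive, and $\operatorname{cap}\{k\}=u_k$. Hence finite unions of thin sets are thin, and so is every $B$ with $\sum_{k\in B}u_k<\infty$. Given thin sets $B_1,B_2,\dots$, there is a thin set containing all but finitely many elements of each $B_i$. Indeed, take the union of tails of the $B_i$ whose capacities are at most $2^{-i}$.

**LEMMA 1.** *Let $A$ be admissible. Then $q^N_k$ decreases to a limit $\lambda_k$ as $N\to\infty$. If $A$ is of Halpern type, then $\sum\lambda_k=1$. Otherwise every $\lambda_k$ is zero, and $\sum_{k\in B,\,k\le N}q^N_k\to0$ for every thin set $B$.*

*Proof.* For $k\le N<L$, the Markov property at the entrance into $[0,L]$ gives

$$q^N_k=q^L_k+\sum_{N<j\le L}q^L_jq^N_{jk}.$$

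This proves monotonicity. It can be rewritten as

$$q^N_k\sum_{j\le N}q^L_j=q^L_k+\sum_{N<j\le L}q^L_j\,(q^N_{jk}-q^N_k).$$

The last bracket tends to zero as $j\to\infty$. We may therefore let $L\to\infty$ and obtain

$$q^N_k\sum_{j\le N}\lambda_j=\lambda_k+\sum_{j>N}\lambda_j(q^N_{jk}-q^N_k).$$

Letting $N\to\infty$ gives $\lambda_k\sum_j\lambda_j=\lambda_k$. Hence $\sum\lambda_j$ is $0$ or $1$.

Since $\operatorname{cap}(N,L]=1-\sum_{k\le N}q^L_k$, we have $\operatorname{cap}(N,\infty)=1-\sum_{k\le N}\lambda_k$. Thus $\mathbb N$ is thin exactly when $\sum\lambda_k=1$. The last assertion follows from

$$\sum_{k\in B,\,k\le N}q^N_k\le\sum_{k\le K}q^N_k+\operatorname{cap}(B\cap(K,\infty)),\qquad K<N.\qquad∎$$

For the sequences in (1.3), put $d_n=\|x_n-J_{r_n}x_n\|$. If $\inf r_n>0$, the facts recalled above show that

$$d_{n_i}\to0\ \text{ and }\ x_{n_i}\rightharpoonup c\quad\Longrightarrow\quad c\in C. \tag{2.4}$$

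**LEMMA 2.** *The sequences generated by (1.3) are bounded, and*

$$\sup_n\sum_{j=1}^nu_{nj}d_j^2<\infty,\qquad \sup_n\sum_{j=1}^nu_{nj}|\langle x_j-y_j,w\rangle|<\infty$$

*for every $w$ in the linear span of $C-C$.*

*Proof.* For $c\in C$, the numbers $\xi_n=\|y_n-c\|$ satisfy

$$\xi_n\le(A\xi)_n+\delta_n. \tag{2.5}$$

Boundedness follows from (2.2). Put $\ell_j(c)=\|x_j-c\|^2-\|J_{r_j}x_j-c\|^2$, which is at least $d_j^2$ by (2.1). By convexity, there is a constant $M$ with

$$\xi_j^2\le(A\xi^2)_j-\ell_j(c)+M\delta_j.$$

Now (2.2) with $N=0$ gives $\sum_{j=1}^nu_{nj}\ell_j(c)\le\|x-c\|^2+M\sum\delta_j$. Both estimates follow, because

$$\ell_j(c')-\ell_j(c)=2\langle x_j-J_{r_j}x_j,c-c'\rangle.\qquad∎$$

## 3. STRONG CONVERGENCE THEOREM

We first treat matrices of Halpern type. The point $\sum\lambda_ky_k$ plays the role that $x$ plays in (1.1).

**THEOREM 3.** *Let $A$ be of Halpern type and let $\inf r_n>0$. Then the sequences $\{x_n\}$ and $\{y_n\}$ generated by (1.3) converge strongly to $P\bar y$, where $\bar y=\sum_k\lambda_ky_k$.*

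*Proof.* After a translation we may assume $P\bar y=0$, so that $\langle\bar y,c\rangle\le0$ for $c\in C$. Let $M$ bound all $\|x_n\|$ and $\|y_n\|$. Fix $\varepsilon\in(0,1)$ and choose $K$ with $\sum_{k>K}\lambda_k\le\varepsilon$. By Lemma 1, $\|E_Ky-\bar y\|\le2M\varepsilon$.

Let $Q$ be the orthogonal projection onto the closed linear span of $C$. For $k\le K$, choose $w_k\in\operatorname{span}C$ with $\|w_k-Qy_k\|\le\varepsilon$. Define

$$\rho_k=w_k-E_Kw\quad(k\le K),\qquad \rho_j=(A\rho)_j\quad(j>K).$$

The $\rho_j$ lie in a finite-dimensional subspace of $\operatorname{span}C$, and $\rho_j\to0$ by (2.3). Put $y_j'=y_j-\rho_j$ and $x'_j=x_j-\rho_j$. These vectors have norm at most $M'=3M+2$, and $x_j'=(Ay')_j$ for $j>K$.

For $k\le K$ and $c\in C$ with $\|c\|\le M$, we have

$$\langle y_k',c\rangle=\langle Qy_k-w_k,c\rangle+\langle E_Kw-QE_Ky,c\rangle+\langle E_Ky,c\rangle\le(2M+2M^2)\varepsilon.$$

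Put $M''=2M+2M^2+1$. There is $\Lambda>0$ such that

$$\langle y'_k,x_j\rangle\le M''\varepsilon+\Lambda d_j^2,\qquad k\le K,\ j\ge1. \tag{3.1}$$

Otherwise, for some $k\le K$, we could find indices $j_i$ with $\langle y_k',x_{j_i}\rangle>M''\varepsilon+i\,d_{j_i}^2$. Then $d_{j_i}\to0$, and by (2.4) a weak cluster point of $\{x_{j_i}\}$ would contradict the preceding estimate.

Let $j>N>K$. Then

$$\|x_j'\|^2=\sum_ka_{jk}\bigl(2\langle y_k',x_j'\rangle-\|x'_j\|^2\bigr)\le\sum_{N<k<j}a_{jk}\|y_k'\|^2+2\sum_{k\le N}a_{jk}\langle y_k',x_j'\rangle.$$

Since $\|y_j\|\le\|x_j\|+\delta_j$, we also have

$$\|y_j'\|^2\le\|x_j'\|^2+2M\delta_j+2|\langle x_j-y_j,\rho_j\rangle|.$$

Apply (2.2) to the sequence equal to $0$ on $[0,N]$ and to $\|y_j'\|^2$ afterwards. This gives

$$\frac12\|y_n'\|^2\le\sum_{N<j\le n}u_{nj}\Bigl(\sum_{k\le N}a_{jk}\langle y_k',x_j'\rangle+M\delta_j+|\langle x_j-y_j,\rho_j\rangle|\Bigr). \tag{3.2}$$

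By Lemma 2 and $\rho_j\to0$, the contribution of the last two terms tends to zero as $N\to\infty$, uniformly in $n$.

The terms with $K<k\le N$ contribute at most $M'^2\sum_{K<k\le N}q^N_{nk}$. As $n\to\infty$, this tends to at most $M'^2\varepsilon$. By (3.1), the terms with $k\le K$ contribute at most

$$M''\varepsilon+M'\sup_{j>N}\|\rho_j\|+\Lambda\Bigl(\sup_{j>N}a_j([0,K])\Bigr)\sum_{j=1}^nu_{nj}d_j^2.$$

Let $n\to\infty$ and then $N\to\infty$ in (3.2). We obtain

$$\limsup_{n\to\infty}\|y_n\|^2\le2(M'^2+M'')\varepsilon.$$

Hence $y_n\to0$. Since $a_{nk}\to0$ for each $k$, also $x_n\to0$. ∎

## 4. WEAK CONVERGENCE THEOREM

For the remaining admissible matrices, the distances $\|y_n-c\|$ need not converge. The next lemma shows that they do so outside thin sets.

**LEMMA 4.** *Let $A$ be admissible and not of Halpern type. Let $\xi$ be a bounded real sequence satisfying (2.5), and put $l=\limsup\xi_n$. Then $\{k:|\xi_k-l|\ge\varepsilon\}$ is thin for every $\varepsilon>0$.*

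*Proof.* Only finitely many $k$ satisfy $\xi_k\ge l+\varepsilon$. Let $F$ be a finite subset of $\{k>N:\xi_k\le l-\varepsilon\}$, and put

$$\zeta=(\xi+\varepsilon\varphi_F-l)_+.$$

Then $\zeta_j\le(A\zeta)_j+\delta_j$ for $j>N$. On $F$ this holds because $\zeta_j=0$. Outside $F$ it follows from $\varphi_F(j)=(A\varphi_F)_j$ and convexity. Moreover, $\zeta=(\xi-l)_+$ on $[0,N]$. Thus (2.2) yields

$$\varepsilon\operatorname{cap}F=\limsup_{n\to\infty}\zeta_n\le E_N(\xi-l)_++\sum_{j>N}\delta_j.$$

The right side does not depend on $F$. It tends to zero as $N\to\infty$, because $(\xi_k-l)_+\to0$ and $q_k^N\to0$ for each $k$. ∎

**THEOREM 5.** *Let $A$ be admissible and not of Halpern type, let $\inf r_n>0$, and let $\{x_n\}$, $\{y_n\}$ be generated by (1.3). Then there are $v\in C$ and a thin set $B$ such that*

$$x_n\rightharpoonup v,\qquad y_n\rightharpoonup v,\qquad\|y_n-v\|\to\limsup_{k\to\infty}\|y_k-v\|\qquad(n\to\infty,\ n\notin B). \tag{4.1}$$

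*Moreover, $E_Ny\rightharpoonup v$. If $A$ is of Mann type, the whole sequence $\{x_n\}$ converges weakly to $v$.*

*Proof.* Lemma 2 gives $\sum u_jd_j^2<\infty$. Hence $\{k:d_k\ge1/i\}$ is thin for each $i\geq1$. Let $H_0$ be the closed linear span of $\{y_n\}$, and put $l(c)=\limsup\|y_n-c\|$. By Lemma 4, the sets

$$\{k:\bigl|\|y_k-c\|-l(c)\bigr|\ge1/i\},\qquad c\in C,$$

are thin. Let $c$ run through a countable dense subset of $C\cap H_0$. Choose a thin set $B$ containing all but finitely many elements of each set in these two countable families. Its complement is infinite, because $\mathbb N$ is not thin.

Along $\mathbb N\setminus B$ we now have $d_n\to0$, $x_n-y_n\to0$, and $\|y_n-c\|\to l(c)$ for every $c\in C\cap H_0$. We finish by Opial's argument [19]. By (2.4), any two weak cluster points $v,v'$ along this set lie in $C\cap H_0$. The convergence of $\|y_n-v\|^2-\|y_n-v'\|^2$ implies that of $\langle y_n,v-v'\rangle$. Hence $v=v'$, which proves (4.1).

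It follows that convex combinations of the bounded sequence $\{y_k\}$ converge weakly to $v$ whenever the weight of $B$ and the weight of each fixed index tend to zero. By Lemma 1 this applies to $E_Ny$. If $A$ is of Mann type, it also applies to $x_n$. ∎

In two important cases there are no exceptional indices.

**THEOREM 6.** *Let $A$ be admissible and let $\inf r_n>0$. If $H$ is finite-dimensional, or if the graph of $T$ is a linear subspace, then the sequences generated by (1.3) converge strongly to a point of $C$.*

*Proof.* By Theorem 3, we may assume that $A$ is not of Halpern type. It suffices to prove that $\{y_n\}$ converges strongly, since (4.1) identifies the limit. If $\dim H<\infty$, then (4.1) gives $\limsup\|y_k-v\|=0$.

Let $T$ be linear and put $G=I-J_1$. This linear operator has norm at most one and commutes with every $J_r$. Hence $\xi_n=\|Gy_n\|$ satisfies (2.5). Also, $\xi_n\le d_n/r_n+\delta_n$ tends to zero outside a thin set. Since two thin sets cannot cover all large integers, Lemma 4 gives $Gy_n\to0$.

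The sequence $\{y_n\}$ depends linearly on the data $(x,\eta_1,\eta_2,\dots)\in\ell^1(H)$, where $\eta_n=y_n-J_{r_n}x_n$. Its supremum norm is at most the norm of the data. So the data for which it converges form a closed subspace of $\ell^1(H)$.

By commutation and the preceding paragraph, this subspace contains all finitely supported data with values in the range of $G$. By (2.3), it contains those with values in $\ker G=C$. The mean ergodic theorem gives $H=\ker G\oplus\overline{G(H)}$, so the subspace is all of $\ell^1(H)$. ∎

## 5. DIVERGENCE THEOREM

In this section $H$ is infinite-dimensional, $\{e_i\}_{i\ge0}$ is an orthonormal sequence, and $y(i)=\langle y,e_i\rangle$.

We construct decreasing cones with two features. Projecting onto them one after another carries a point along the unit sphere with little loss and little movement in the direction $e_0$. Projecting directly onto a later cone moves the point a definite distance in that direction.

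**LEMMA 7.** *For $0<\gamma<1$ there are closed convex cones $K_0\supset K_1\supset\cdots$ containing $e_0$, with metric projections $P_m$, unit vectors $w_m\in K_m$, and numbers $\beta_m$ with $\sum\beta_m^2\le\gamma$, such that:*

1. *$w_m(0)=0$, $w_m\rightharpoonup0$ and $\|w_{m+1}-w_m\|\le\gamma$;*
2. *$\langle y,w_{m+1}-w_m\rangle\ge-\beta_m^2$ for $y\in K_m$ with $\|y\|\le1$;*
3. *for each $m$ there is $m^*>m$ with $(P_{m^*}w_m)(0)\ge1/9$.*

*Proof.* For $j\ge1$, choose positive integers $\nu_j$ so large that $\omega_j=\pi/(2\nu_j)\le\gamma$ and $\sum\nu_j\omega_j^2\le\gamma$. Put

$$w(j,\theta)=(\cos\theta\,e_j+e_{j+1}+\sin\theta\,e_{j+2})/\sqrt2,$$

so that $w(j,\pi/2)=w(j+1,0)$. Let $K(j,\theta)$ be the set of $y$ satisfying

$$y(i)\ge0\ \ (i\ge0),\qquad y(i)=0\ \ (0<i<j),$$
$$y(j)\le y(0)+y(j+1),\qquad y(j)\sin\theta\le y(j+2)\cos\theta.$$

Enumerate the pairs $(j,i\omega_j)$, $0\le i<\nu_j$, lexicographically by $m=0,1,\dots$. If $(j,\theta)$ is the $m$th pair, set $K_m=K(j,\theta)$, $w_m=w(j,\theta)$ and $\beta_m=\omega_j$. The inclusions and (1) follow directly from the definitions.

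For $y\in K_m$,

$$\sqrt2\,\langle y,w_{m+1}-\cos\beta_m\,w_m\rangle=\sin\beta_m\bigl(y(j+2)\cos\theta-y(j)\sin\theta\bigr)+(1-\cos\beta_m)y(j+1)\ge0.$$

This gives (2).

The projections of $\sqrt2\,w(j,\theta)$ onto $K(j+1,0)$ and $K(j+2,0)$ are, respectively,

$$e_{j+1}+\sin\theta\,e_{j+2}+\frac{1-\sin\theta}3(e_0-e_{j+1}+e_{j+2})$$

and

$$\sin\theta\,e_{j+2}+\frac{\sin\theta}3(e_0-e_{j+2}+e_{j+3}).$$

Indeed, each is the projection onto the larger set defined by the equations and the inequality involving three coordinates, and each satisfies the remaining constraints. One of the two has zeroth coordinate at least $1/6$. Since $1/(6\sqrt2)>1/9$, (3) follows. ∎

All these projections can be approximated by resolvents of one operator.

**LEMMA 8.** *For any numbers $\tau_m>0$, there are a convex function $f:H\to\mathbb R$ with $1$-Lipschitz gradient, minimized at $0$, and numbers $R_m\ge m+1$, such that the resolvents of $\nabla f$ satisfy*

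$$\|J_{R_m}y-P_my\|\le\tau_m\qquad(\|y\|\le1).$$

*Proof.* Take $s_m\in(0,1]$ with $6\sqrt{s_m}\le\tau_m$. Starting with $\varepsilon_0=1/2$, choose successively

$$R_m\ge\max\{m+1,\ 1/(\varepsilon_ms_m^2)\},\qquad0<\varepsilon_{m+1}\le\min\{\varepsilon_m/2,\ s_m/(2R_m)\}.$$

Put $f=\frac12\sum\varepsilon_m\operatorname{dist}(\cdot,K_m)^2$. Its gradient $\sum\varepsilon_m(I-P_m)$ is $1$-Lipschitz.

Let $\|y\|\le1$, $z=J_{R_m}y$, $p=P_my$, $D=\|y-p\|\le1$ and $s=s_m$. The point $z$ minimizes $2R_mf+\|\cdot-y\|^2$. Since $2R_mf(p)\le R_m\sum_{i>m}\varepsilon_i\le s$, we have

$$s^{-2}\operatorname{dist}(z,K_m)^2+\|z-y\|^2\le s+D^2.$$

Thus $\|z-P_mz\|\le2s$, and

$$\|P_mz-p\|^2\le\|P_mz-y\|^2-D^2\le\bigl(\sqrt{s+D^2}+2s\bigr)^2-D^2\le11s.$$

Hence $\|z-p\|\le6\sqrt s$. ∎

**THEOREM 9.** *Let $A$ be admissible and not of Halpern type, let $B$ be thin, and let $\eta>0$. There are a convex function $f$ with $1$-Lipschitz gradient and a minimizer, a unit vector $x$, and step sizes $1\le r_n\to\infty$ with the following properties. For $T=\nabla f$ and $\delta_n\equiv0$, the sequence $\{y_n\}$ of (1.3) does not converge strongly, and*

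$$y_n(0)\ge-\eta\ \text{ for all }n,\qquad y_n(0)\ge10^{-5}\ \text{ for all large }n\in B,\qquad v(0)\le\eta,$$

*where $v$ is the point given by Theorem 5.*

*Proof.* Put $\varepsilon=1/4000$, and choose $0<\gamma\le10^{-6}$ with $2\sqrt\gamma+\gamma\le\eta$. Take the cones of Lemma 7 and put $\gamma_m=2^{-m}\gamma/6$. By thinness, Lemma 1 and admissibility, there are $N_0<N_1<\cdots$ with

$$\operatorname{cap}(B\cap(N_m,\infty))\le\gamma_m,\qquad\sum_{k\le N_m}q_k^{N_{m+1}}\le\gamma_m, \tag{5.1}$$

$$\sum_{k\le N_m}|q^{N_m}_{nk}-q^{N_m}_k|\le\gamma\qquad(n>N_{m+1}). \tag{5.2}$$

Define $B'\subset B\cap(N_1,\infty)$ recursively: an element $k$ of $B\cap(N_1,\infty)$ belongs to $B'$ if and only if $(A\varphi_{B'})_k<\varepsilon$. This test involves only $B'\cap[0,k)$. By construction,

$$\varphi_{B'}\ge\varepsilon\quad\text{on }B\cap(N_1,\infty). \tag{5.3}$$

Put $m(k)=0$ for $k\le N_0$. For $N_m<k\le N_{m+1}$, put $m(k)=m^*$ if $k\in B'$, and $m(k)=m$ otherwise. Then $m(k)\to\infty$. We first study the auxiliary sequence

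$$\hat y_0=w_0,\qquad\hat x_k=(A\hat y)_k,\qquad\hat y_k=P_{m(k)}\hat x_k.$$

It lies in the unit ball, and $\hat y_k=w_0$ for $k\le N_0$. Since the $K_i$ are convex cones,

$$\langle P_iy,w\rangle\ge\langle y,w\rangle\qquad(y\in H,\ w\in K_i). \tag{5.4}$$

We shall use one comparison twice. Fix $i\le m$ and put $\xi_k=1-\langle\hat y_k,w_m\rangle\in[0,2]$. Let $h=\xi$ on $[0,N_i]$, and let $h_k=(Ah)_k$ for $k>N_i$. With $F=B'\cap(N_i,N_{m+1}]$, induction gives

$$\xi_k\le h_k+2\varphi_F(k),\qquad k\le N_{m+1}. \tag{5.5}$$

Indeed, (5.5) is clear on $[0,N_i]$ and on $F$. At the other indices $m(k)\le m$, so (5.4) gives $\xi_k\le(A\xi)_k$.

Put $b_m=E_{N_m}\hat y$. We first show that

$$\langle b_m,w_m\rangle\ge1-2\gamma\qquad\text{for all }m. \tag{5.6}$$

Apply $E_{N_{m+1}}$ to (5.5) with $i=m$. By (2.3), $E_{N_{m+1}}h=\lim h_n=E_{N_m}\xi$. Together with (5.1), this gives

$$\langle b_{m+1},w_m\rangle\ge\langle b_m,w_m\rangle-2\gamma_m.$$

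All $\hat y_k$ with $N_m<k\le N_{m+1}$ belong to $K_m$. So Lemma 7(2) and (5.1) give

$$\langle b_{m+1},w_{m+1}-w_m\rangle\ge-\beta_m^2-\gamma_m.$$

Since $b_0=w_0$ and $\sum(\beta_m^2+3\gamma_m)\le2\gamma$, (5.6) follows.

Next let $k\in B'$, say $N_m<k\le N_{m+1}$ with $m\ge1$. Use (5.5) with $i=m-1$. By (5.2), (5.6) and Lemma 7(1),

$$h_k\le1-\langle b_{m-1},w_m\rangle+\gamma\le4\gamma.$$

Therefore

$$\|\hat x_k-w_m\|^2\le2(A\xi)_k\le2h_k+4(A\varphi_F)_k\le8\gamma+4\varepsilon<1/400.$$

Lemma 7(3) now gives $\hat y_k(0)\ge1/9-1/20>1/20$.

At every index $k\geq1$, (5.4) with $w=e_0$ gives $\hat y_k(0)\ge\hat x_k(0)$. Induction therefore yields

$$\hat y_k(0)\ge\varphi_{B'}(k)/20\qquad\text{for all }k. \tag{5.7}$$

Finally, choose $\tau_m>0$ with $\sum_k\tau_{m(k)}\le\gamma$. This is possible because $m(k)$ takes each value finitely often. Take $f$ and $R_m$ from Lemma 8, and put $r_k=R_{m(k)}$ and $x=w_0$. For the exact iterates, the distances $\Delta_k=\|y_k-\hat y_k\|$ satisfy $\Delta_k\le(A\Delta)_k+\tau_{m(k)}$. Hence $\Delta_k\le\gamma$ for all $k$.

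The two estimates for $y_n(0)$ follow from (5.3) and (5.7), since $\varepsilon/20-\gamma>10^{-5}$. By (5.6), $b_m(0)\le\|b_m-w_m\|\le2\sqrt\gamma$. As $E_Ny\rightharpoonup v$, we get $v(0)\le2\sqrt\gamma+\gamma\le\eta$.

Moreover, $\langle E_{N_m}y,w_m\rangle\ge1-3\gamma$ while $w_m\rightharpoonup0$. Thus $\{E_Ny\}$ does not converge strongly, and by Lemma 1 neither does $\{y_n\}$. ∎

## 6. CHARACTERIZATION THEOREM

We can now prove the main result.

**THEOREM 10.** *Let $H$ be infinite-dimensional and let $A$ be an averaging matrix. The following are equivalent.*

(a) *For every maximal monotone $T$ with a zero, every $x$, all step sizes with $\inf r_n>0$ and all summable errors, the sequence $\{x_n\}$ of (1.3) converges weakly to a zero of $T$.*

(b) *The same holds whenever $r_n\to\infty$ and $T=\nabla f$, where $f$ is convex, has a $1$-Lipschitz gradient and attains its minimum.*

(c) *$A$ is of Halpern type or of Mann type.*

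*If $A$ is admissible and (c) fails, then (b) fails even without errors. If "weakly" is replaced by "strongly", then (a) and (b) hold exactly for the matrices of Halpern type.*

*Proof.* Theorems 3 and 5 show that (c) implies (a), and (a) clearly implies (b).

Assume (b), and fix a unit vector $e$. Take $T=0$, $x=0$ and the single error $e$ at step $k\geq1$. Then $x_n=u_{nk}e$ for $n>k$, so $u_k$ exists. Also $u_{n0}=1$.

Next take $T=I$ and $r_n=2^n$. For fixed $k\ge0$, the choice $y_k=e$ and $y_n=0$ for $n\ne k$ satisfies (1.3) with summable errors. It gives $x_n=a_{nk}e$ for $n>k$, so $a_{nk}\to0$. Thus (b) implies admissibility.

Suppose that $A$ is admissible and of neither type. There is a thin set $B$ with $\theta=\limsup a_n(B)>0$. Apply Theorem 9 with $2\eta<10^{-5}\theta$. Using (4.1), we obtain exact iterates with

$$\limsup_{n\to\infty}x_n(0)\ge10^{-5}\theta-\eta>\eta\ge v(0)\ge\liminf_{n\to\infty}x_n(0). \tag{6.1}$$

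They do not converge weakly. Hence (b) implies (c).

For the last assertion, note that strong convergence of $\{x_n\}$ to a zero implies that of $\{y_n\}$. It therefore follows from Theorem 3 and from Theorem 9 with $B=\emptyset$. ∎

The same theorems settle the convergence of the outputs $y_n$. Let $A$ be admissible and not of Halpern type. By Theorems 5 and 9, $\{y_n\}$ converges weakly for all the data in (a), or in (b), if and only if every thin set is finite. This is equivalent to

$$\liminf_{k\to\infty}u_k>0. \tag{6.2}$$

Indeed, $u_k\to0$ along every infinite thin set. If (6.2) fails, some infinite set has $\sum u_k<\infty$ and is thin.

## 7. APPLICATIONS TO SUMMABILITY METHODS

We begin with the schemes of [17], started at $x_1=x$.

For (1.1), $u_{nk}=\prod_{k\le j<n}(1-\alpha_j)$ when $1\le k<n$. If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the matrix is of Halpern type with $\lambda_0=1$. The limit is $Px$.

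For (1.2) with $\sum(1-\alpha_n)=\infty$, a sequence as in (2.3) is constant for $n>N$. Hence $q^N_k=a_{N+1,k}\to0$, and $u_k=1-\alpha_k$ for $k\geq1$. By Lemma 1, the matrix is of Mann type. By (6.2), its outputs $y_n$ converge weakly for all the data in Theorem 10(b) if and only if $\limsup\alpha_n<1$. Up to finitely many terms, this is the hypothesis of [17, Theorem 3].

Next we consider the Hausdorff means

$$a_{nk}=\int\binom{n-1}kt^k(1-t)^{n-1-k}\,d\mu(t), \tag{7.1}$$

where $\mu$ is a Borel probability measure on $(0,1]$. Here $a_{nk}\to0$ by dominated convergence. The unit mass $\delta_1$ gives the proximal point algorithm.

We use the following facts about a random walk with independent, identically distributed, nonnegative steps of mean $\kappa\in(0,\infty]$; see [10, Chap. XI].

- The expected number of visits to $[s,s+h]$, given at least one visit, is bounded in $s$ for each $h>0$.
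- As $s\to\infty$, the unconditional expected number tends to $0$ if $\kappa=\infty$, and to $h/\kappa$ if the step distribution is nonarithmetic.
- If $\kappa<\infty$, the overshoots over all positive levels form a tight family.

The comparison with a multiplicative random walk below is similar to that used for the Bernoulli sieve [12].

**THEOREM 11.** *Let $A$ be given by (7.1) with $\mu\ne\delta_1$, and put $\kappa=\int|\log t|\,d\mu$. If $\kappa=\infty$, then $A$ is of Halpern type and $\lambda_0=1$. If $\kappa<\infty$, then $A$ is not of Halpern type, and it is of Mann type if and only if $\mu$ is absolutely continuous.*

*Proof.* Let $W_1,W_2,\dots$ be independent with law $\mu$. Realize the chain by $X_0=n$, with $X_{i+1}$ conditionally binomial with parameters $(X_i-1)_+$ and $W_{i+1}$. Put $Z_i=nW_1\cdots W_i$. We claim that, for each $\varepsilon>0$,

$$\lim_{L\to\infty}\sup_n\Pr\bigl(|X_i/Z_i-1|>\varepsilon\text{ for some }i\text{ with }Z_i\ge L\bigr)=0. \tag{7.2}$$

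Condition on all the $W_i$ and put $V_i=X_i/Z_i$. The conditional mean of $V_{i+1}-V_i$ lies in $[-1/Z_i,0]$, so $V_i$ has mean at most one. The conditional variance of this increment is at most $V_i/Z_{i+1}$.

Put $S=\sum_{Z_i\ge L}1/Z_i$. Doob's inequality bounds the conditional expectation of $\max_{Z_i\ge L}|V_i-1|$ by $S+2\sqrt S$. Splitting $[\log L,\infty)$ into unit intervals shows that $S$ has expectation $O(1/L)$, uniformly in $n$. This proves (7.2).

Suppose that $\kappa=\infty$. With probability tending to one as $n\to\infty$, no $Z_i$ lies in $[1/L,L]$. At the first index with $Z_i<1/L$, we have $X_i=0$ except with probability at most $1/L$. Together with (7.2), this gives $u_k=0$ for every $k\ge1$, which proves the first assertion.

From now on let $\kappa<\infty$. By tightness of the overshoots, for fixed $L$ the probability that no $Z_i$ lies in $[L,s/2]$ tends to zero as $s\to\infty$, uniformly in $n>s$. With (7.2), this yields

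$$\lim_{s\to\infty}\sup_{n>s}\sum_{k\le K}q^s_{nk}=0\qquad\text{for every }K. \tag{7.3}$$

By Lemma 1, $A$ is not of Halpern type.

*The absolutely continuous case.* The step distribution is nonarithmetic. For each $\Lambda>1$, apply the renewal facts to the visits of $Z_i$ to $[\Lambda^{1/3}s,\Lambda^{2/3}s]$, and use (7.2). We obtain $c>0$ such that

$$\liminf_{n\to\infty}\varphi_{[s,\Lambda s]}(n)\ge c\qquad\text{for all large }s. \tag{7.4}$$

Also, for each $\varepsilon>0$ there is $\Lambda>1$ such that

$$\sum_k|a_{jk}-a_{sk}|\le\varepsilon\qquad\text{for large }s\text{ and }s\le j\le\Lambda s, \tag{7.5}$$

where missing entries are zero. To see this, suppose first that the density $p$ is continuous on $[0,1]$. Then $na_{nk}$ is the mean of $p$ under a beta distribution with parameters $k+1$ and $n-k$. Hence $na_{nk}=p(k/n)+o(1)$ uniformly in $k$, which gives (7.5). The general case follows by approximation in $L^1$.

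Fix $k$, and put $\xi_n=u_{nk}$ and $l=\liminf\xi_n$. Suppose that $\limsup\xi_n=l+3\varepsilon$ with $\varepsilon>0$. By (7.5), there are arbitrarily large $s$ with $\xi\ge l+\varepsilon$ on $[s,\Lambda s]$. Stop the chain on entering $[0,\Lambda s]$ and use (7.3) and (7.4). This gives

$$0=\liminf_{n\to\infty}(\xi_n-l)\ge c\varepsilon-o(1)\qquad(s\to\infty),$$

a contradiction. Thus $A$ is admissible.

Suppose that $a_s(B)\ge3\varepsilon$ for infinitely many $s$, and fix $N$. For large such $s$, (7.5) gives $a_j(B\cap(N,\Lambda s])\ge\varepsilon$ for all $j\in[s,\Lambda s]$. By (7.4), $\operatorname{cap}(B\cap(N,\infty))\ge c\varepsilon$. Hence $B$ is not thin, and $A$ is of Mann type.

*The remaining case.* Let $\mu$ have a nonzero singular part. We may assume that $A$ is admissible. We first show that $u_k=O(1/k)$. For $k\ge2$, the negative binomial series gives

$$\sum_{n>k}\frac{a_{nk}}{n-1}=\frac1k\le\frac1{k-1}.$$

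For $j\le L$, put $g_j=\sum_{n>L}a_{nj}/(n-1)$. Downward induction on $k$ yields

$$\frac1{k-1}\ge\sum_{k\le j\le L}g_ju_{jk},\qquad2\le k\le L. \tag{7.6}$$

Choose $0<t_0\le t_1<1$ with $\mu[t_0,t_1]>0$, and consider the rows $L<n\le L/\sqrt{t_1}$. By Chebyshev's inequality, for large $L$ each of them gives weight at least $\mu[t_0,t_1]/2$ to $[t_0L/2,L]$. Hence $\sum_{t_0L/2\le j\le L}g_j\ge c'>0$ for all large $L$. Letting $L\to\infty$ in (7.6) gives $c'u_k\le1/(k-1)$.

Choose a compact set $F\subset(0,1]$ of Lebesgue measure zero with $\mu(F)>0$. Put

$$B(n,\varepsilon)=\{k<n:\operatorname{dist}(k/n,F)\le\varepsilon\}.$$

The bound on $u_k$ and the law of large numbers give, respectively,

$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\sum_{k\in B(n,\varepsilon)}u_k=0,\qquad\liminf_{n\to\infty}a_n(B(n,\varepsilon))\ge\mu(F).$$

A suitable union $B=\bigcup_iB(n_i,\varepsilon_i)$ therefore satisfies $\sum_{k\in B}u_k<\infty$ and $\limsup a_n(B)>0$. So $A$ is not of Mann type. ∎

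Thus Theorem 10(a) holds for the Cesàro and Hölder means of every positive order. It fails for the Euler means, where $\mu$ is a unit mass in $(0,1)$.

It also fails for (1.4), whose measure is the average of $\delta_1$ and Lebesgue measure. This matrix is nevertheless admissible. Indeed, let $\xi_n=(A\xi)_n$ for large $n$, and put $\sigma_n=n^{-1}\sum_{k<n}\xi_k$ and $D_n=\xi_{n-1}-\sigma_n$. Then

$$D_{n+1}=\frac{n}{2n+2}D_n,\qquad\sigma_{n+1}-\sigma_n=\frac{D_n}{2n+2}$$

for large $n$, so $\{\xi_n\}$ converges. Theorem 6 therefore applies to (1.4).

Finally, we show that the gap between finite and infinite dimensions persists for the mean value process of a single nonexpansive mapping.

**THEOREM 12.** *There is an averaging matrix $(c_{nk})$ such that the process*

$$x_n=c_{n0}x+\sum_{0<k<n}c_{nk}Ux_k,$$

*for nonexpansive mappings $U:H\to H$ with a fixed point, has the following properties. It converges strongly to a fixed point whenever $H$ is finite-dimensional or $U$ is linear. It does not converge weakly for some $x\in\ell^2$ and some $U=2J_1-I$, where $J_1$ is the proximal mapping of a convex function on $\ell^2$ with Lipschitz gradient.*

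*Proof.* Let $A$ be the matrix (1.4). Take $f$, $x$ and $r_n\ge1$ satisfying (6.1). Replace step $n$ by the following block of unit steps:

$$s_{n,0}=x_n,\qquad t_{n,i}=J_1s_{n,i},\qquad s_{n,i+1}=\frac1{r_n}x_n+\Bigl(1-\frac1{r_n}\Bigr)t_{n,i},\qquad y_n=t_{n,i_n}.$$

The map $t\mapsto J_1(x_n/r_n+(1-1/r_n)t)$ is a contraction with constant $1-1/r_n$, and its fixed point is $J_{r_n}x_n$. All points remain in the unit ball. Hence

$$\|y_n-J_{r_n}x_n\|\le2(1-1/r_n)^{i_n}.$$

Choose the $i_n$ so that the sum of these bounds is less than half the gap in (6.1). By (2.2), the new sequence $\{x_n\}$ is uniformly within this sum of the old one. So it does not converge weakly.

List all inputs $s_{n,i}$, $0\le i\le i_n$, in order. They form an exact process (1.3) with step size one and some averaging matrix $A'$. In block $n$, the weight of an output from an earlier block is zero or at most the corresponding $a_{nk}$. Thus the columns of $A'$ tend to zero.

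A real sequence satisfying $\xi=A'\xi$ eventually is constant on each late block, and its last values in the blocks satisfy the recursion of $A$ eventually. It therefore converges. Hence $A'$ is admissible, and Theorem 6 applies to it.

For every nonexpansive $U:H\to H$, the map $(I+U)/2$ is the resolvent $J_1$ of a maximal monotone operator whose zeros are the fixed points of $U$ [2]. This operator is linear if $U$ is. Substituting $J_1=(I+U)/2$ expresses each input as a fixed convex combination of $x$ and the images under $U$ of the earlier inputs. These coefficients form the required matrix. ∎
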